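\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\J{\mathcal{J}}
\def\S{\mathcal{S}}
\def\R{\mathcal{R}}
\def\M{\mathcal{M}}
\def\V{\mathbb{V}}
\def\RR{\mathbb{R}}
\def\D{\R\times\S}
\def\dR{{\partial\R}}
\def\d{\,{\rm d}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Optimal differentiability in radiative transfer]{Optimal differentiability estimates for parameter identification in stationary radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how smoothly the solution of the stationary radiative transfer equation and its outflow depend on the absorption and scattering rates. The domain is bounded and Lipschitz, scattering is isotropic, the rates obey box constraints, and the sources are bounded, nonnegative and nontrivial. For all $1\le p,q<\infty$ and derivatives of every order, we find the exact range of H\"older exponents with respect to the $L^p$ norm of the rates and $L^q$ norms of the solution or the outflow, endpoints included. The known estimates of order $p/q$ are not optimal: if $p\ge q$ and $p$ exceeds the dimension, the exact order is $2p/q$ for the solution and $p+p/q$ for the outflow. Perturbations on small balls and thin tubes give the matching lower bounds. In three dimensions and for $L^2$ data, the derivative of the measurement map is Lipschitz continuous in $L^2$ and has optimal H\"older exponent $1/2$ in $BV$, and the map is analytic in $H^1$.
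\end{abstract}

\maketitle

\section{Introduction}

Let $\phi(r,s)$ be the density of particles at a position $r\in\R\subset\RR^d$ that travel in a direction $s\in\S=\mathbb{S}^{d-1}$. In a steady state with isotropic scattering, it satisfies
\begin{alignat}{2}
s\cdot\nabla\phi+\mu\phi&=\sigma\Big(\int_\S\phi(\cdot,s')\d s'-\phi\Big)+f&\quad&\text{in }\D,\label{eq:rte}\\
\phi&=g&&\text{for }r\in\dR,\ s\cdot n(r)<0,\label{eq:bc}
\end{alignat}
where $f$, $g$ are given sources and $n$ is the outer normal. In optical tomography one looks for the absorption and scattering rates $x=(\mu,\sigma)$, which are functions of $r$, given the outflow
\[
B\phi(r)=\int_{s\cdot n(r)>0}\phi(r,s)\,s\cdot n(r)\d s,\qquad r\in\dR.
\]
We write $S(x)=\phi$ for the parameter-to-solution map and $F=BS$ for the parameter-to-measurement map. For data $\M$ and a prior guess $x_0$, a regularized solution is defined by
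\begin{align}\label{eq:tikhonov}
\|F(x)-\M\|_{L^q(\dR)}^q+\alpha\|x-x_0\|_{L^p(\R)}^p\to\min_{x\in D(S)},
\end{align}
where $D(S)$ is given by pointwise bounds on the rates. The standard convergence theory for \eqref{eq:tikhonov}, and for algorithms that solve it, needs H\"older or Lipschitz estimates for derivatives of $F$ in the norm of the penalty \cite{EHN96,EKN89}. Both $S$ and $F$ are analytic with respect to $L^\infty$, but this does not provide such estimates for $p<\infty$.

Let us recall what is known. Fr\'echet differentiability for $p=\infty$ was shown in \cite{DDNPS02}, and $H^1$ and total variation penalties were studied in \cite{THH13}. The closest work is that of Egger and Schlottbom \cite[Section~3]{ES15}, who consider $S$ as a map from $L^p$ to the graph space $\V^q$ of the transport operator. They prove that $S$, $S'$ and $S''$ are Lipschitz continuous for $p=q$, $2q$ and $3q$, respectively, and that $S'$ has H\"older exponent $p/q-1$ for $q<p\le2q$. In each case, the $k$th derivative is $\beta$-H\"older continuous with
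\begin{align}\label{eq:old}
k+\beta=p/q.
\end{align}
They remark that no H\"older estimate for $S'$ is obtained for total variation in three dimensions, and they analyze their algorithm with an $H^1$ penalty. Bounds for first derivatives in quantitative photoacoustics can be found in \cite{DD13,HNR15,HNNR18}. We are not aware of an improvement of \eqref{eq:old} or of a lower bound in the literature.

The purpose of this paper is to determine exactly how far \eqref{eq:old} can be improved. Let $\R$ be a bounded Lipschitz domain, $d\ge2$, and let the sources be bounded, nonnegative and not both zero. Let $1\le p,q<\infty$, $k\ge0$ and $0<\beta\le1$. We prove that $S^{(k)}$ is $\beta$-H\"older continuous from $L^p$ to $\V^q$ if and only if
\begin{align}\label{eq:condS}
\frac{k+\beta}{p}\le\min\Big\{\frac2q,\ \frac1q+\frac kd\Big\}
\quad\text{and, if }k\ge1,\quad q\le p,\quad \frac kp\le\frac1q+\frac{k-1}{d},
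\end{align}
except that the estimate fails for $k=\beta=1$, $p=q=d$. For $F^{(k)}$, with values in $L^q(\dR)$, the necessary and sufficient conditions are
\begin{align}\label{eq:condF}
\frac{k+\beta}{p}\le\min\Big\{1+\frac1q,\ \frac{k+1}{d}+\frac{d-1}{dq}\Big\}
\quad\text{and}\quad \frac kp\le\frac kd+\frac{d-1}{dq}.
\end{align}
For $d=3$ and $q=2$, the largest values of $k+\beta$ are as follows.
\[
\begin{array}{l|cccc}
 & p=3/2 & p=2 & p=4 & p=6\\ \hline
\text{obtained in \cite{ES15}} & \text{--} & 1 & 2 & 3\\
\text{optimal for }S & 3/4 & 5/3 & 4 & 6\\
\text{optimal for }F & 3/2 & 8/3 & 6 & 9
\end{array}
\]
In particular, the Hilbert space theory of convergence rates applies with a plain $L^2$ penalty. For total variation in three dimensions, $S'$ is indeed not H\"older continuous into $\V^2$, but $F'$ is H\"older continuous into $L^2(\dR)$ with optimal exponent $1/2$. For $H^1$ and $d\le3$, both maps turn out to be analytic.

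The gain over \eqref{eq:old} is due to the fact that few lines through a point can spend a long time in a small set. If there is no scattering and only $\mu$ varies, the derivatives are controlled by products of X-ray transforms. Our estimates are then of the type proved by Drury \cite{Dru83} and Christ \cite{Chr84}; see also \cite{CDR86}. From this theory we borrow the idea of fixing one point and integrating over the lines through it, as well as the use of balls and tubes as examples. The additional difficulty is to control products of solution operators, in which particles change direction arbitrarily often. We do this with a family of weights that is stable under the full solution operator.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting. We derive upper bounds in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}, and combine them in Section~\ref{sec:main}. Section~\ref{sec:reg} treats $L^2$, total variation and Sobolev penalties, and a brief summary closes the paper.

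\section{Preliminaries}\label{sec:prelim}

We normalize the measure on $\S$ to have mass one and set $\Gamma_\pm=\{(r,s)\in\dR\times\S:\pm s\cdot n(r)>0\}$. The following assumptions are always in force.
\begin{enumerate}\itemsep1ex
\item[(A1)] $\R\subset\RR^d$, $d\ge2$, is a bounded connected Lipschitz domain of diameter $\ell$.
\item[(A2)] $D(S)=\{(\mu,\sigma)\in L^\infty(\R)^2:0\le\mu\le\overline\mu,\ 0\le\sigma\le\overline\sigma\}$ with $\overline\mu,\overline\sigma>0$.
\item[(A3)] $f\in L^\infty(\D)$ and $g\in L^\infty(\Gamma_-)$.
\end{enumerate}
For the lower bounds, and only for these, we also need
\begin{enumerate}
\item[(A4)] $f\ge0$, $g\ge0$, and $(f,g)\ne(0,0)$.
\end{enumerate}
Positive constants $c$, $C$ may depend on these data, on the exponents and on the order of differentiation. They are uniform in $x\in D(S)$ unless stated otherwise. We write $\|\cdot\|_q$ for the $L^q$ norm on $\R$, $\D$ or $\dR$. As in \cite{ES15}, the space $\V^q$ is defined by the norm
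\[
\|u\|_{\V^q}^q=\|u\|_q^q+\|\A u\|_q^q+\int_{\Gamma_-}|u|^q\,|s\cdot n|,\qquad \A u=s\cdot\nabla u .
\]
Let $\Theta u=\int_\S u(\cdot,s)\d s$ and $\C(x)=\mu I+\sigma(I-\Theta)$, so that \eqref{eq:rte} reads $(\A+\C(x))\phi=f$. Let $\J u(r,s)=u(r,-s)$. With $\tau(r,s)$ the first exit time of $r-ts$ from $\R$, put
\[
Tv(r,s)=\int_0^{\tau(r,s)}e^{-\int_0^t(\mu+\sigma)(r-t's)\d t'}\,v(r-ts,s)\d t,
\]
and write $T_0$ for this operator when $x=0$. Then $cT_0v\le Tv\le T_0v$ for $v\ge0$. The next result is known \cite{ES14}. We recall the argument, since it is stated there for $d=3$.

\begin{lemma}\label{lem:G}
For $x\in D(S)$ and bounded $v$, the problem $(\A+\C(x))u=v$, $u|_{\Gamma_-}=0$, has a unique bounded solution $u=Gv$. The operator $G$ preserves positivity, is bounded on $L^\infty$, and satisfies
\begin{align}\label{eq:G}
G=T+G\sigma\Theta T,\qquad G^*=\J G\J,\qquad \|Gv\|_{\V^q}+\|BGv\|_q\le C\|v\|_q
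\end{align}
for $1\le q<\infty$. Moreover $\|S(x)\|_\infty\le C$, and $S(x)\ge0$ under (A4).
\end{lemma}
\begin{proof}
The problem is equivalent to $u=T\sigma\Theta u+Tv$, and $T\sigma\Theta$ is positive with norm at most $1-e^{-\overline\sigma\ell}$ on $L^\infty$. Hence $G=\sum_{l\ge0}(T\sigma\Theta)^lT$. The same Neumann series gives the claims about $S(x)$. Fubini's theorem on lines shows $T^*=\J T\J$, and $\sigma\Theta$ is self-adjoint and commutes with $\J$. This gives the formula for $G^*$. Thus $G$ is bounded in the norm of $L^1$ and, by interpolation, of $L^q$. The equation then bounds $\|\A u\|_q$. Finally, $u=T_0\A u$ on $\Gamma_+$, and the bound for $Bu$ follows from H\"older's inequality and the identity $\int_{\Gamma_+}(T_0z)\,s\cdot n=\int_{\D}z$; see \cite[(13)]{ES14}.
\end{proof}

For a variation $h=(\hat\mu,\hat\sigma)$ that is small in $L^\infty$, we have $S(x+h)=\sum_{m\ge0}(-G\C(h))^mS(x)$. Therefore
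\begin{align}\label{eq:der}
S^{(m)}(x)[h_1,\dots,h_m]=(-1)^m\sum_\pi G\C(h_{\pi(1)})\cdots G\C(h_{\pi(m)})S(x)
\end{align}
for bounded $h_i$, where $\pi$ runs over all permutations, and $F^{(m)}=BS^{(m)}$. We let $(\Phi,Y)$ stand for either $(S,\V^q)$ or $(F,L^q(\dR))$. For $x,y\in D(S)$ and $x_\theta=x+\theta(y-x)$,
\begin{align}\label{eq:mean}
\big(\Phi^{(k)}(y)-\Phi^{(k)}(x)\big)[h_1,\dots,h_k]=\int_0^1\Phi^{(k+1)}(x_\theta)[h_1,\dots,h_k,y-x]\d\theta .
\end{align}
Let $Z$ be a normed space of functions on $\R$; we use the same letter for pairs of functions. We call $\Phi^{(k)}$ \emph{$\beta$-H\"older continuous from $Z$ to $Y$} if
\begin{align}\label{eq:hoelder}
\big\|\big(\Phi^{(k)}(y)-\Phi^{(k)}(x)\big)[h_1,\dots,h_k]\big\|_Y\le C\|y-x\|_Z^\beta\prod_{i=1}^k\|h_i\|_Z
\end{align}
for all $x,y\in D(S)\cap Z$ and all bounded $h_i\in Z$. For $\beta=1$ this is Lipschitz continuity.

To estimate \eqref{eq:der}, we define for bounded functions $w,w_i\ge0$ on $\R$
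\begin{align*}
P_w&=Gw(I+\Theta),\\
U_S[w_1,\dots,w_m]&=w_1(I+\Theta)P_{w_2}\cdots P_{w_m}1,\\
U_F[w_1,\dots,w_m]&=BP_{w_1}\cdots P_{w_m}1=BG\,U_S[w_1,\dots,w_m].
\end{align*}
These expressions are multilinear and increasing in each argument. With $|h|=|\hat\mu|+|\hat\sigma|$ we have $|\C(h)u|\le|h|(I+\Theta)|u|$. Lemma~\ref{lem:G} thus yields
\begin{align}\label{eq:major}
\|\Phi^{(m)}(x)[h_1,\dots,h_m]\|_Y\le C\sum_\pi\big\|U_\Phi[|h_{\pi(1)}|,\dots,|h_{\pi(m)}|]\big\|_q ,
\end{align}
where $C$ does not depend on $m$.

\section{Multilinear estimates}\label{sec:upper}

In this section we fix $1\le p,q<\infty$ and an auxiliary exponent $\rho<\infty$ with
\begin{align}\label{eq:rho}
\rho\ge\max\{p,d\},\qquad (p,\rho)\ne(d,d).
\end{align}

\subsection{Weights that are constant along lines}
Functions on $\R$ are taken to be Borel measurable and are extended by zero. The X-ray transform is $Xw(r,s)=\int_\RR w(r+ts)\d t$. We start with a version of a classical bound; compare \cite{Chr84,Dru83}.

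\begin{lemma}\label{lem:xray}
If $0\le w\le1$, then $\int_\S Xw(r,s)^\rho\d s\le C\|w\|_p^p$ for every $r\in\overline\R$.
\end{lemma}
\begin{proof}
Let $\omega(t)=w(r+ts)$ and $z=\int_0^\ell\omega\d t$. By polar coordinates it suffices to show $z^\rho\le CK$, where $K=\int_0^\ell\omega^pt^{d-1}\d t$. If $\rho>d$, this follows from H\"older's inequality, because $\omega^\rho\le\omega^p$ and $t^{-(d-1)/(\rho-1)}$ is integrable on $(0,\ell)$. Otherwise $\rho=d>p$. Using $\omega\le1$, we then get for $z>0$
\[
\frac z2\le\int_{z/2}^\ell\omega\d t\le K^{1/p}\,\|t^{-(d-1)/p}\|_{L^{p'}(z/2,\infty)}=CK^{1/p}z^{1-d/p},
\]
with $p'$ the conjugate exponent. This is $z^d\le CK$.
\end{proof}

Now let $0\le w_1,\dots,w_m\le1$ and choose numbers $\eps_i>0$ with $\|w_i\|_p^p\le\eps_i$. For $a\in[0,\infty)^m$ we write $|a|=\sum a_i$ and
\[
W_i=Xw_i+\eps_i^{1/\rho},\qquad W^a=\prod_iW_i^{a_i},\qquad \nu(a)=\prod_i\eps_i^{a_i/\rho}.
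\]
The weights $W^a$ are even in $s$ and constant along lines. The constant term in $W_i$ will account for the scattered particles. We abbreviate $U_\Phi=U_\Phi[w_1,\dots,w_m]$ and denote by $U_\Phi^j$ the same expression with $w_j$ replaced by a bounded function $v\ge0$ on $\R$.

\begin{lemma}\label{lem:weights}
Let $a\in[0,\infty)^m$ and $b\in[0,1]^m$ with $|a|+|b|\le\rho$. Then
\begin{enumerate}\itemsep.5ex
\item[(i)] $\|U_F\|_\infty\le C\nu(b)$;
\item[(ii)] $U_S\le CW^b$ if $b_1=0$;
\item[(iii)] $\int_{\D}W^aU_S^j\le C\|v\|_1\,\nu(a+b)$ and $\|U_F^j\|_1\le C\|v\|_1\,\nu(b)$ if $b_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:xray} and H\"older's inequality on $\S$,
\begin{align}\label{eq:average}
\Theta W^a\le C\nu(a)\le CW^a\quad\text{on }\overline\R\times\S\qquad\text{whenever }|a|\le\rho .
\end{align}
We claim that
\begin{align}\label{eq:step}
P_{w_i}W^a\le CW^aW_i^{b_i}\qquad\text{whenever }|a|+b_i\le\rho .
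\end{align}
Since $W^a$ is constant along lines and $Xw_i\le\ell$, we have
\[
T(w_iW^a)\le W^aXw_i\le\ell^{1-b_i}W^aW_i^{b_i}.
\]
By \eqref{eq:average} and the boundedness of $G$ on $L^\infty$, it follows that
\[
G\sigma\Theta T(w_iW^a)\le C\nu(a)\eps_i^{b_i/\rho}\le CW^aW_i^{b_i}.
\]
The sum of the two left-hand sides is $G(w_iW^a)$ by \eqref{eq:G}, and $P_{w_i}W^a\le CG(w_iW^a)$ by \eqref{eq:average}. This proves \eqref{eq:step}.

Iterating \eqref{eq:step} gives $P_{w_1}\cdots P_{w_m}1\le CW^b$. The left-hand side is absolutely continuous along almost every segment in $\R$, on which the right-hand side is constant. Hence the inequality also holds on $\Gamma_+$, and (i) follows from \eqref{eq:average}. The same iteration without $P_{w_1}$, together with \eqref{eq:average} and $w_1\le1$, gives (ii).

By \eqref{eq:G}, the adjoint of $w_i(I+\Theta)G$ is $\J P_{w_i}\J$. Since $\J W^a=W^a$, we obtain
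\[
\int_{\D}W^aU_S^j=\int_{\D}v\,\big(\J P_{w_{j-1}}\cdots P_{w_1}W^a\big)\big((I+\Theta)P_{w_{j+1}}\cdots P_{w_m}1\big)\le C\int_{\D}v\,W^{a+b}.
\]
Integrating first over $\S$ yields the first bound in (iii). The second follows from the case $a=0$, because $\|U_F^j\|_1\le C\|U_S^j\|_1$.
\end{proof}

\subsection{Estimates in $L^p$}
For $m\ge1$ define
\begin{align*}
\gamma_S(m)&=\frac1q+\min\Big\{\frac{m-1}{\rho},\frac1q\Big\},\\
\gamma_F(m)&=\frac1q+\frac1q\min\Big\{\frac{m-1}{\rho},1\Big\}+\Big(1-\frac1q\Big)\min\Big\{\frac m\rho,1\Big\}.
\end{align*}
For the map $\Phi$ under consideration, we set $A_m=q\gamma_\Phi(m)-1$ and $A_0=0$.

\begin{lemma}\label{lem:mixed}
Let $m=k+1$ and $0<\eps\le\eps'$. Suppose that $k$ of the numbers $\eps_i$ equal $\eps$ and that the remaining one equals $\eps'$. Then, for every $j$,
\[
\int U_\Phi^{\,q-1}\,U_\Phi^j\le C\|v\|_1\,\eps^{A_k}(\eps')^{A_{k+1}-A_k}.
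\]
\end{lemma}
\begin{proof}
For $k=0$, use Lemma~\ref{lem:weights}(i) with $b=1$, and (ii), (iii) with $a=b=0$. Let $k\ge1$. After deleting any one index, at least $k-1$ indices with $\eps_i=\eps$ remain. Given $t_1,\dots,t_k\in[0,1]$, we can thus form a vector $b^{(j)}$ whose $j$th entry is zero, whose other entries are $t_1,\dots,t_k$ in some order, and for which
\[
\nu(b^{(j)})\le\eps^{(t_1+\dots+t_{k-1})/\rho}(\eps')^{t_k/\rho}.
\]
For $\Phi=S$, define $t_l$ by $t_1+\dots+t_l=\min\{l,\rho/q\}$. Then $|b^{(j)}|\le\rho/q$ and $\nu(b^{(j)})^q\le\eps^{A_k}(\eps')^{A_{k+1}-A_k}$ for all $j$. Apply (ii) with $b=b^{(1)}$, and then (iii) with $a=(q-1)b^{(1)}$ and $b=b^{(j)}$.

For $\Phi=F$, let $t_1+\dots+t_l=\min\{l,\rho\}$ for $l\le k+1$. In (i) we give the exponent $t_{k+1}$ to the index with $\eps'$ and $t_1,\dots,t_k$ to the others, and in (iii) we use $b^{(j)}$. This yields
\[
\|U_F\|_\infty\le C\eps^{\min\{k/\rho,1\}}(\eps')^{t_{k+1}/\rho},\qquad
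\|U_F^j\|_1\le C\|v\|_1\,\eps^{\min\{(k-1)/\rho,1\}}(\eps')^{t_k/\rho}.
\]
The claim follows by forming $\|U_F\|_\infty^{q-1}\|U_F^j\|_1$.
\end{proof}

We now remove the restriction $w_i\le1$ in all arguments but one. The proof uses truncations, as in the Marcinkiewicz interpolation theorem, and loses nothing at the endpoints.

\begin{theorem}[Multilinear estimate]\label{thm:multi}
Assume that $k=0$ or $k/p\le\gamma_\Phi(k)$. Then, for all bounded $w\ge0$ and all sets $E\subset\R$ of positive measure,
\[
\|U_\Phi[w,\dots,\one_E,\dots,w]\|_q\le C\|w\|_p^k\,|E|^{\gamma_\Phi(k+1)-k/p}.
\]
Here $w$ occurs $k$ times, and $\one_E$ may be in any position.
\end{theorem}
\begin{proof}
We may assume $\|w\|_p=1$. For $l\ge0$ set
\[
\lambda_l=2^l|E|^{-1/p},\qquad z_l=\min\{w,\lambda_l\},\qquad u_l=U_\Phi[z_l,\dots,\one_E,\dots,z_l].
\]
Lemma~\ref{lem:mixed} applies to the functions $z_l/\lambda_l$ and $\one_E$ with $\eps=\lambda_l^{-p}$ and $\eps'=|E|$. For $l=0$, we let $j$ be the position of $\one_E$ and take $v=\one_E$. This gives
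\[
\|u_0\|_q^q\le C\lambda_0^{kq}|E|^{1+A_{k+1}}=CQ,\qquad Q=|E|^{1+A_{k+1}-kq/p},
\]
and settles the case $k=0$.

For $l\ge1$ we have $0\le z_l-z_{l-1}\le\lambda_lv$ with $v=\one_{\{w>\lambda_{l-1}\}}$. By multilinearity and monotonicity, $u_l-u_{l-1}\le\lambda_l^k\sum_jU_\Phi^j$, where $j$ runs over the positions of $w$. Since $u_l^q-u_{l-1}^q\le qu_l^{q-1}(u_l-u_{l-1})$, Lemma~\ref{lem:mixed} shows that
\[
\|u_l\|_q^q-\|u_{l-1}\|_q^q\le C\lambda_l^{kq-pA_k}\,|E|^{A_{k+1}-A_k}\,|\{w>\lambda_{l-1}\}| .
\]
The hypothesis says that $kq-pA_k-p\le0$. Hence
\[
\lambda_l^{kq-pA_k-p}\le\lambda_0^{kq-pA_k-p}=|E|^{1+A_k-kq/p},
\]
and the increment is at most $CQ\lambda_l^p|\{w>\lambda_{l-1}\}|$. Finally, $\sum_{l\ge1}\lambda_l^p|\{w>\lambda_{l-1}\}|\le C\|w\|_p^p$, and $z_l=w$ for large $l$.
\end{proof}

The theorem will be used to verify estimates of the form
\begin{align}\label{eq:restricted}
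\|U_\Phi[w,\dots,\one_E,\dots,w]\|_q\le C\|w\|_p^k\,|E|^{\beta/p}
\end{align}
for all $w$, $E$ and all positions of $\one_E$. Thanks to the box constraints, these are sufficient.

\begin{lemma}\label{lem:reduction}
If \eqref{eq:restricted} holds for $(k,\beta)$ with $0<\beta<1$, then $\Phi^{(k)}$ is $\beta$-H\"older continuous from $L^p$ to $Y$. If it holds for $(k+1,0)$, then $\Phi^{(k+1)}(x)$ is uniformly bounded as a multilinear map from $L^p$ to $Y$, and $\Phi^{(k)}$ is Lipschitz continuous.
\end{lemma}
\begin{proof}
We normalize $\|h_i\|_p=1$ and bound every $|h_i|$ in \eqref{eq:major} by $w=\sum_i|h_i|$. For the first claim, let $z=|y-x|$, $K=\overline\mu+\overline\sigma$ and $E_l=\{z>2^{-l}K\}$. Then $z\le\sum_{l\ge1}2^{1-l}K\one_{E_l}$, where the series converges uniformly, and $|E_l|^{1/p}\le2^l\|z\|_p/K$. Therefore
\[
\|U_\Phi[w,\dots,z,\dots,w]\|_q\le C\sum_{l\ge1}2^{-l(1-\beta)}\|z\|_p^\beta,
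\]
and \eqref{eq:mean} gives \eqref{eq:hoelder}.

For the second claim, note that $\R$ satisfies a uniform interior cone condition, so that $\Theta T_01\ge c$. It follows that $(I+\Theta)P_{\one_\R}1\ge c$, and thus
\[
U_\Phi[w,\dots,w]\le CU_\Phi[w,\dots,w,\one_\R]
\]
with $k+1$ copies of $w$ on both sides. Now apply \eqref{eq:restricted} with $E=\R$, \eqref{eq:major} and \eqref{eq:mean}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we assume (A4). We fix $\eta>0$ and any $x=(\mu,\sigma)\in D(S)$ with $\mu\le\overline\mu-\eta$ and $\sigma\ge\eta$. Constants may depend on $x$ and $\eta$. Only the absorption will be perturbed.

\subsection{Reduction to line integrals}
Choose coordinates $r=(r',r_d)$ such that $0\in\dR$ and $\R$ is the region below a Lipschitz graph near $0$. There are $t_0\in(0,1)$ and a spherical cap $\Sigma$ around $e_d$ with the following property. For $r\in\overline\R$ with $|r|\le2t_0$, $s\in\Sigma$ and $0<t\le t_0$,
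\begin{align}\label{eq:cone}
r-ts\in\R,\qquad \dist(r-ts,\dR)\ge ct,
\end{align}
and $s\cdot n(r)\ge c$ for almost all such $r\in\dR$. We set
\[
\R_0=\{r\in\R:|r|<t_0\},\qquad X_0w(r,s)=\int_0^{t_0}w(r-ts)\d t .
\]

\begin{lemma}\label{lem:positive}
Let $y=(\tilde\mu,\sigma)\in D(S)$. Then $S(y)\ge c$ for almost all $r\in\R$ with $|r|\le2t_0$ and $s\in\Sigma$, where $c$ does not depend on $\tilde\mu$.
\end{lemma}
\begin{proof}
Let $\phi=S(\overline\mu,\sigma)\ge0$. With $G$ taken at $y$, we have $S(y)-\phi=G(\overline\mu-\tilde\mu)\phi\ge0$, so it suffices to treat $\phi$. Put $u=\Theta\phi$. Then $\phi\ge cT_0u$, and averaging over $\S$ gives
\[
u(r)\ge\tilde u(r):=c\int_{|z-r|<\dist(r,\dR)}u(z)\d z\qquad\text{for a.e. }r\in\R.
\]
The function $\tilde u$ is continuous. If $\tilde u(r)=0$, then $u$, and hence $\tilde u$, vanishes near $r$. Since $\R$ is connected, either $\tilde u>0$ everywhere or $u=0$. The latter would imply $\phi=0$, contrary to (A4). So $u$ has a positive lower bound on each compact subset of $\R$. The claim follows from $\phi\ge cT_0u$ and \eqref{eq:cone} with $t_0/2\le t\le t_0$.
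\end{proof}

\begin{lemma}\label{lem:lower}
Let $0\le w_1,\dots,w_{k+1}\le1$, $h_i=(w_i,0)$, $y=x+\eta h_{k+1}$, and
\[
u=\big(S^{(k)}(y)-S^{(k)}(x)\big)[h_1,\dots,h_k].
\]
Then
\[
\|u\|_{\V^q}\ge c\,\Big\|w_1\prod_{i=2}^{k+1}X_0w_i\Big\|_{L^q(\R_0\times\Sigma)},\qquad
|Bu(r)|\ge c\int_\Sigma\prod_{i=1}^{k+1}X_0w_i(r,s)\d s,
\]
the latter for almost all $r\in\dR$ with $|r|<t_0$.
\end{lemma}
\begin{proof}
Let $G_\theta$ be the solution operator at $x_\theta$. By \eqref{eq:der} and \eqref{eq:mean}, $(-1)^{k+1}u=\eta\int_0^1u_\theta\d\theta$, where
\[
u_\theta=G_\theta v_\theta\ge0,\qquad
v_\theta=\sum_\pi w_{\pi(1)}G_\theta w_{\pi(2)}\cdots G_\theta w_{\pi(k+1)}S(x_\theta)\ge0 .
\]
Let $|r|<t_0$ and $s\in\Sigma$. We use $G_\theta\ge cT_0$, restrict all integrations to the segment from $r$ to $r-t_0s$, and apply Lemma~\ref{lem:positive}. The resulting integrals over ordered points add up to products, so that
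\[
u_\theta\ge c\prod_{i\ge1}X_0w_i,\qquad v_\theta\ge c\,w_1\prod_{i\ge2}X_0w_i .
\]
The first inequality extends to $\Gamma_+$ and gives the bound for $Bu$. Moreover,
\[
v_\theta=(\A+\C(x_\theta))u_\theta\le\A u_\theta+(\overline\mu+\overline\sigma)u_\theta .
\]
Hence $\eta\int_0^1v_\theta\d\theta\le|\A u|+(\overline\mu+\overline\sigma)|u|$, which gives the bound in $\V^q$.
\end{proof}

\subsection{Balls and tubes}
Fix a Lipschitz function $\chi$ on $[0,\infty)$ with $\one_{[0,2]}\le\chi\le\one_{[0,3]}$. For small $\delta>0$ let
\[
\zeta(r)=\chi(|r|/\delta),\qquad \xi(r)=\chi(|r'|/\delta).
\]
Then $\|\zeta\|_p\le C\delta^{d/p}$ and $\|\xi\|_p\le C\delta^{(d-1)/p}$. For $r\in\overline{\R_0}$ and $s\in\Sigma$ we have
\begin{align*}
\zeta=1,\quad X_0\zeta&\ge\delta&&\text{if }|r|\le\delta,\\
\xi=1,\quad X_0\xi&=t_0&&\text{if }|r'|\le\delta\text{ and }|s-e_d|\le\delta .
\end{align*}
The set $\{|r|\le\delta\}$ meets $\R$ in volume at least $c\delta^d$ and $\dR$ in area at least $c\delta^{d-1}$. The sets $\R_0\cap\{|r'|\le\delta\}$ and $\{|s-e_d|\le\delta\}$ both have measure at least $c\delta^{d-1}$. Up to constants, Lemma~\ref{lem:lower} thus gives the last two columns of the following table. The second column bounds the right-hand side of \eqref{eq:hoelder} from above when $Z=L^p$. The last two rows require $k\ge1$.
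\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|l}
(w_1,\dots,w_{k+1})&\text{right-hand side}&\|u\|_{\V^q}\ge&\|Bu\|_q\ge\\ \hline
(\xi,\dots,\xi)&\delta^{(d-1)(k+\beta)/p}&\delta^{2(d-1)/q}&\delta^{(d-1)(1+1/q)}\\
(\zeta,\dots,\zeta)&\delta^{d(k+\beta)/p}&\delta^{k+d/q}&\delta^{k+1+(d-1)/q}\\
(\zeta,\dots,\zeta,1)&\delta^{dk/p}&\delta^{k-1+d/q}&\delta^{k+(d-1)/q}\\
(\zeta,1,\dots,1)&\delta^{d/p}&\delta^{d/q}&\delta^{1+(d-1)/q}
\end{array}
\end{equation}
Since $\|y-x\|_\infty\le\eta$ and $\eta$ may be decreased, these examples occur in every $L^\infty$ neighborhood of $x$.

\section{Optimal differentiability}\label{sec:main}

We are now ready to show that the upper and lower bounds agree.

\subsection{The parameter-to-solution map}

\begin{theorem}\label{thm:S}
Let (A1)--(A4) hold, and let $1\le p,q<\infty$, $k\ge0$ and $0<\beta\le1$. Then $S^{(k)}$ is $\beta$-H\"older continuous from $L^p$ to $\V^q$ if and only if \eqref{eq:condS} holds and $(k,\beta,p,q)\ne(1,1,d,d)$. Sufficiency does not require (A4).
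\end{theorem}
\begin{proof}
Letting $\delta\to0$ in the four rows of \eqref{eq:table} shows that \eqref{eq:condS} is necessary. For $(k,\beta,p,q)=(1,1,d,d)$, take $w_1=\zeta$ and $w_2=\min\{1,\delta/|r|\}$. Then $\|w_2\|_d\le C\delta|\log\delta|^{1/d}$, while
\[
X_0w_2\ge\int_0^{t_0}\frac{\delta}{\delta+t}\d t\ge c\,\delta|\log\delta|\qquad\text{for }|r|\le\delta .
\]
By Lemma~\ref{lem:lower}, estimate \eqref{eq:hoelder} would imply $\delta^2|\log\delta|\le C\delta^2|\log\delta|^{1/d}$, which is false.

For sufficiency, it is enough to find $\rho$ satisfying \eqref{eq:rho} such that
\begin{align}\label{eq:need}
(k+\beta)/p\le\gamma_S(k+1)\qquad\text{and, if }k\ge1,\qquad k/p\le\gamma_S(k).
\end{align}
Indeed, if $\beta<1$, Theorem~\ref{thm:multi} then gives \eqref{eq:restricted} for $(k,\beta)$. If $\beta=1$, we apply it with $k+1$ in place of $k$ and obtain \eqref{eq:restricted} for $(k+1,0)$, since $\gamma_S$ is nondecreasing. In both cases Lemma~\ref{lem:reduction} completes the proof.

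For $k=0$ any admissible $\rho$ will do, because $\gamma_S(1)=1/q$. Let $k\ge1$. If $p<d$, we take $\rho=d$, and \eqref{eq:need} is contained in \eqref{eq:condS}. If $p>d$, we take $\rho=p$, and \eqref{eq:need} follows from $q\le p$ and $(k+\beta)/p\le2/q$.

If $p=d$, we take $\rho$ slightly larger than $d$. This works for $q<d$, because then
\[
\frac{k+\beta}{d}<\frac1q+\frac kd\qquad\text{and}\qquad\frac kd<\frac1q+\frac{k-1}{d}.
\]
For $q=d$, condition \eqref{eq:condS} forces $k=1$, and hence $\beta<1$. The first inequality is still strict, and $1/p\le\gamma_S(1)$ holds for every $\rho$.
\end{proof}

For instance, if $d=3$, then $S'$ is Lipschitz continuous into $\V^2$ exactly for $p\ge12/5$. The corresponding condition in \cite[Theorem~3.5]{ES15} is $p\ge4$.

\subsection{The parameter-to-measurement map}

\begin{theorem}\label{thm:F}
Let (A1)--(A4) hold, and let $1\le p,q<\infty$, $k\ge0$ and $0<\beta\le1$. Then $F^{(k)}$ is $\beta$-H\"older continuous from $L^p$ to $L^q(\dR)$ if and only if \eqref{eq:condF} holds. Sufficiency does not require (A4).
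\end{theorem}
\begin{proof}
Necessity follows from the first three rows of \eqref{eq:table}. For sufficiency, note that \eqref{eq:condF} for $(k,1)$ implies \eqref{eq:condF} for $(k+1,0)$. By Lemma~\ref{lem:reduction}, it is therefore enough to derive \eqref{eq:restricted} from \eqref{eq:condF} when $0\le\beta<1$ and $N=k+\beta>0$.

If $p<d$, take $\rho=d$. Distinguishing $m\le d$ and $m\ge d+1$, one finds
\[
\gamma_F(m)=\min\Big\{1+\frac1q,\ \frac md+\frac{d-1}{dq}\Big\},
\]
so that Theorem~\ref{thm:multi} gives \eqref{eq:restricted}.

For $p\ge d$ we interpolate. Fix $k$ and $\beta$, and let $\Lambda$ be the set of all $(1/p,1/q)\in(0,1]\times[0,1]$ for which \eqref{eq:restricted} holds. Since $\R$ is bounded, $\Lambda$ is stable under increasing $p$. It is also convex. Indeed, every positive linear operator $K$ satisfies H\"older's inequality $K(u^{1-\theta}v^\theta)\le(Ku)^{1-\theta}(Kv)^\theta$. For $1/p=(1-\theta)/p_0+\theta/p_1$, we write $w=(w^{p/p_0})^{1-\theta}(w^{p/p_1})^\theta$, apply this to each operator in $U_F$, and then use H\"older's inequality on $\dR$.

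We need two further points of $\Lambda$.
\begin{enumerate}\itemsep.5ex
\item[(a)] If $N>d$, then $(1/N,0)\in\Lambda$. This is Lemma~\ref{lem:weights}(i) with $p=\rho=N$, with exponents $b_i=1$ for the $k$ copies of $w/\|w\|_\infty$ and exponent $\beta$ for $\one_E$.
\item[(b)] If $N\ge2d$, then $(2/N,1)\in\Lambda$. For $p=N/2$, the choice $\rho=k-1>N-2\ge p\ge d$ satisfies \eqref{eq:rho}. With $q=1$ it gives $\gamma_F(k)=\gamma_F(k+1)=2$, and Theorem~\ref{thm:multi} applies.
\end{enumerate}
Now let $p\ge d$ and $q<\infty$ satisfy \eqref{eq:condF}. Apart from $N/p\le1+1/q$, the inequalities in \eqref{eq:condF} are strict at $p=d$ for every finite $q$. If $N/d<1+1/q$, then \eqref{eq:condF} holds for an exponent slightly below $d$, and we conclude by increasing it to $p$.

Otherwise $N>d$, and $p_*=N/(1+1/q)$ lies in $[d,p]$. The point $(1/p_*,1/q)$ lies on the line $t\mapsto(t,Nt-1)$, with $1/N<1/p_*\le\min\{1/d,2/N\}$. If $N\ge2d$, it lies between the points (a) and (b). If $d<N<2d$, we replace (b) by a point of the line with $t$ slightly larger than $1/d$. For this point $0<Nt-1<1$ and \eqref{eq:condF} holds, so it belongs to $\Lambda$ by the case $p<d$. In either case $(1/p_*,1/q)\in\Lambda$, and hence $(1/p,1/q)\in\Lambda$.
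\end{proof}

For $q=1$, $k=d$ and $\beta=1$, the threshold is $p=(d+1)/2$. This case is the counterpart, for a scattering medium, of Christ's endpoint estimate $X:L^{(d+1)/2}\to L^{d+1}$ \cite{Chr84}.

\section{Consequences for Tikhonov regularization}\label{sec:reg}

We return to \eqref{eq:tikhonov} and discuss the three most common penalties.

\subsection{Regularization in $L^2$}

\begin{corollary}\label{cor:L2}
Let (A1)--(A4) hold and $p=q=2$. Then $F'$ is Lipschitz continuous from $L^2$ to $L^2(\dR)$ if and only if $d\le3$. In this case, let $L$ be its Lipschitz constant and suppose that $x^\dagger\in D(S)$ satisfies
\[
F(x^\dagger)=\M,\qquad x^\dagger-x_0=F'(x^\dagger)^*\omega,\qquad L\|\omega\|_2<1 .
\]
Then the minimizers $x_\alpha$ of \eqref{eq:tikhonov} satisfy $\|x_\alpha-x^\dagger\|_2=O(\sqrt\alpha)$ and $\|F(x_\alpha)-\M\|_2=O(\alpha)$.
\end{corollary}
\begin{proof}
For $k=\beta=1$, condition \eqref{eq:condF} reduces to $1\le(d+3)/(2d)$. The rates follow by the argument of \cite{EKN89}. With $a=\|F(x_\alpha)-\M\|_2$ and $b=\|x_\alpha-x^\dagger\|_2$, minimality and Taylor's formula give
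\[
a^2+\alpha b^2\le2\alpha\big(\omega,F'(x^\dagger)(x^\dagger-x_\alpha)\big)\le\alpha\|\omega\|_2\,(2a+Lb^2).
\]
Hence $(a-\alpha\|\omega\|_2)^2+\alpha(1-L\|\omega\|_2)b^2\le\alpha^2\|\omega\|_2^2$.
\end{proof}

\subsection{Total variation}

\begin{corollary}\label{cor:TV}
Let (A1)--(A4) hold, $d=3$, $1\le q<\infty$ and $0<\beta\le1$.
\begin{enumerate}\itemsep.5ex
\item[(i)] $S'$ is $\beta$-H\"older continuous from $BV$ to $\V^q$ if and only if $q\le3/2$ and $\beta\le(3-q)/(2q)$.
\item[(ii)] $F'$ is $\beta$-H\"older continuous from $BV$ to $L^q(\dR)$ if and only if $q\le2$ and $\beta\le1/q$.
\item[(iii)] If $\M\in L^\infty(\dR)$, the derivative of $\Psi(x)=\|F(x)-\M\|_2^2$ is Lipschitz continuous with respect to $L^{3/2}$, and hence with respect to $BV$.
\end{enumerate}
\end{corollary}
\begin{proof}
The conditions in (i) and (ii) are \eqref{eq:condS} and \eqref{eq:condF} for $k=1$ and $p=3/2$. They are sufficient because $BV\hookrightarrow L^{3/2}$. For necessity, take a constant $x$ in Section~\ref{sec:lower}. Since $\|\zeta\|_{BV}\le C\delta^2=C\delta^{d/p}$, the second and third rows of \eqref{eq:table} remain valid for $Z=BV$, and they give exactly the stated conditions. For (iii), write
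\[
(\Psi'(y)-\Psi'(x))h=2\big(F(y)-F(x),F'(y)h\big)+2\big(F(x)-\M,(F'(y)-F'(x))h\big).
\]
The proof of Theorem~\ref{thm:F} and Lemma~\ref{lem:reduction} show that $F'$ is uniformly bounded from $L^{3/2}$ to $L^2(\dR)$, which controls the first term. For the second, use $\|F(x)-\M\|_\infty\le C$ and Theorem~\ref{thm:F} with $k=\beta=q=1$ and $p=3/2$.
\end{proof}

The detectors used in \cite[Section~6]{ES15} integrate $B\phi$ over parts of the boundary and are thus bounded functionals on $L^1(\dR)$. By (ii), finitely many such measurements have a Lipschitz continuous derivative with respect to $BV$.

\subsection{Sobolev penalties}
Theorems~\ref{thm:S} and~\ref{thm:F} allow only finitely many derivatives for each $p<\infty$. In the scale $W^{1,p}$, smoothness for $p>d$ follows from the embedding into $L^\infty$. We show that the actual threshold is $p=d-1$, which is the space $H^1$ in three dimensions.

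\begin{theorem}[Analyticity]\label{thm:sobolev}
Let (A1)--(A3) hold and $1\le q\le d(d-1)$. There are $C,\delta_0>0$, independent of $k$, such that
\[
\|S^{(k)}(x)[h,\dots,h]\|_{\V^q}+\|F^{(k)}(x)[h,\dots,h]\|_\infty\le C\,k!\,\big(\|h\|_{W^{1,d-1}}/\delta_0\big)^k
\]
for all $k\ge1$, $x\in D(S)$ and bounded $h\in W^{1,d-1}(\R)$.

If (A4) holds, $1\le p<d-1$ and $k\ge2(d-1)p/(d-1-p)$, then neither $S^{(k)}$ nor $F^{(k)}$ is H\"older continuous from $W^{1,p}$ to $\V^1$ or $L^1(\dR)$, respectively.
\end{theorem}
\begin{proof}
The second claim follows from the first row of \eqref{eq:table} with $q=1$ and constant $x$, because $\|\xi\|_{W^{1,p}}\le C\delta^{(d-1)/p-1}$.

For the first claim we use Trudinger's inequality \cite{Tru67} on the sphere in the following form: there is $\delta_1>0$ such that $\int_\S e^{|z|}\d s\le2$ whenever $\|z\|_{W^{1,d-1}(\S)}\le\delta_1$. For $d=2$ this follows from $W^{1,1}(\S)\hookrightarrow L^\infty(\S)$. Let $w\ge0$ be smooth on $\RR^d$ and supported in a fixed ball containing $\overline\R$, and let $r\in\overline\R$. Integration by parts in $t$ and differentiation in $s$ give
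\[
|Xw(r,s)|+|\nabla_sXw(r,s)|\le2\int_\RR|t|\,|\nabla w(r+ts)|\d t .
\]
By H\"older's inequality in $t$ and polar coordinates,
\[
\|Xw(r,\cdot)\|_{W^{1,d-1}(\S)}\le C\|\nabla w\|_{L^{d-1}(\RR^d)} .
\]

Set $\kappa=3+6\sup_{x\in D(S)}\|G\sigma\|_\infty$, and now let $w=|h|$. We extend $w$ to a nonnegative Sobolev function supported in the fixed ball, mollify, and pass to the limit with Fatou's lemma. This shows that there is $\delta_0>0$ such that
\begin{align}\label{eq:exp}
\int_\S e^{q\kappa Xw(r,s)}\d s\le2\quad\text{for all }r\in\overline\R,\qquad\text{if }\|h\|_{W^{1,d-1}}\le\delta_0 .
\end{align}
For such $h$ let $V=e^{\kappa T_0w}$. Then $1\le V\le e^{\kappa Xw}$, so that $\Theta V\le2\le2V$. Integration along lines gives $T_0(wV)=(V-1)/\kappa$. By \eqref{eq:G},
\[
P_wV\le3G(wV)\le\frac3\kappa\big(V+2\|G\sigma\|_\infty\big)\le V .
\]
Hence $P_w^k1\le V$ for all $k\ge0$. Together with \eqref{eq:exp} and $W^{1,d-1}\hookrightarrow L^q$, this yields
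\[
\|U_F[w,\dots,w]\|_\infty\le2,\qquad\|U_S[w,\dots,w]\|_q\le3\|wV\|_q\le6\|w\|_q\le C,
\]
uniformly in $k$. The claim follows from \eqref{eq:major} and homogeneity in $h$.
\end{proof}

If $x+h\in D(S)$, the remainder after $k$ terms of the Taylor series of $S$ is $(-G\C(h))^kS(x+h)$. By the same estimate, it tends to zero for $\|h\|_{W^{1,d-1}}<\delta_0$. Thus $S$ and $F$ are represented on $D(S)$ by their Taylor series, with a uniform radius in the norm of $W^{1,d-1}$. For $d\le3$ and $q=2$ this covers the $H^1$ setting of \cite[Section~5]{ES15}, where two Lipschitz continuous derivatives were obtained.

\section{Conclusions}

For bounded, nonnegative and nontrivial sources, and for all finite $p$ and $q$, we have characterized the H\"older continuity of every derivative of the solution and of the outflow with respect to box-constrained rates. The exponents are the same in all bounded Lipschitz domains. Apart from one logarithmic endpoint, they are determined by perturbations of the absorption on balls and tubes, and variations of the scattering rate cause no further loss. In three dimensions each of the usual penalties is a borderline case. For $L^2$ data, $L^2$ is the largest Lebesgue space in which $F'$ is Lipschitz continuous, and $L^{3/2}\supset BV$ is the largest in which it is H\"older continuous. Among the spaces $W^{1,p}$, the largest in which $F$ is smooth is $H^1$.

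We have not treated unbounded sources or the dependence of the constants on $\overline\sigma$. The rates in Corollary~\ref{cor:L2} still assume a source condition, and the question raised in \cite{ES15} of convergence of minimization algorithms without one is not addressed here.

\end{document}
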